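# Smoothed-SGDmax Without Smoothness: An Averaging Proof of Its Training and Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial losses are nonsmooth, which can make stochastic gradient descent unstable. For convex Lipschitz losses, Xiao, Zhang, Luo and Ozdaglar [14] showed that their algorithm Smoothed-SGDmax has training loss $\mathcal O(1/(T\alpha))$ and generalization gap $\mathcal O(T\alpha/n)$. Their proof treats the algorithm as inexact gradient descent on a smooth Moreau envelope. We give a shorter proof that works directly with the iterates. The inner loop is a projected running average, and a three-line induction on such averages yields both bounds, with smaller constants. The proof does not differentiate the envelope, compare exact minimizers, or invoke a convergence theorem for the inner loop.

## 1 Introduction

Adversarially trained models tend to overfit [9]. Stability analyses connect this behavior to the nonsmoothness of the adversarial loss, which leaves a term in the generalization bound that does not decay with the sample size [16, 13]. Smoothed-SGDmax [14] removes that term. It alternates between SGD on a proximal subproblem and an averaging step for the proximal center. The main results of [14], its Theorems 2.2 and 2.3, bound the training loss and the generalization gap of this method.

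The proofs we know, in [14] and its successor [15], first study an ideal algorithm that solves each subproblem exactly. They then pay for the distance between the actual and ideal updates. This leads to the question addressed here:

*Can both guarantees be proved without analyzing the ideal algorithm?*

We show that one elementary lemma suffices. Applied to the difference between two runs, it gives stability. Applied to the difference between one run and a fixed point, it gives the training loss. Table 1 lists what this replaces.

Table 1: Ingredients and constants of the two proofs. Notation is defined in Sec. 2.

| | Proof in [14] | This paper |
|---|---|---|
| Gradient formula, convexity and smoothness of the envelope | Lemma D.1 there | not used |
| Nonexpansiveness of smooth gradient steps | cited from [5] | not used |
| Stability of the exact inner minimizer | Lemma A.1 there | not used |
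| Analysis of the inner loop | SGD rate cited from [8] | Lemma 2.1, proved here |
| Training loss bound, times $2T\alpha$ | $\lVert u^0-u^*\rVert^2+2pC_1D_W+(L+pD_W)^2$ | $\lVert u^0-u^*\rVert^2+2pC_1D_W$ |
| Generalization bound, times $n/(T\alpha)$ | $L(4L+2pD_W)$ | $L(4L+pD_W)$ |

The proofs of both theorems occupy Appendices A.1–A.3. Appendix B credits earlier work.

## 2 Proposed Analysis: The Inner Loop as an Average

### 2.1 Setting and Algorithm

We work in the setting of [14]. The set $W\subset\mathbb R^d$ is compact and convex, with diameter $D_W$ and Euclidean projection $P_W$. Each loss $h(\cdot;z)$ is convex and $L$-Lipschitz, and $\nabla h(w;z)$ denotes a measurable choice of subgradient of norm at most $L$. For a sample $S=(z_1,\dots,z_n)\sim\mathcal D^n$, let
$$R_S(w)=\frac1n\sum_{i=1}^n h(w;z_i),\qquad R_{\mathcal D}(w)=\mathbb E_{z\sim\mathcal D}\,h(w;z),\qquad u^*\in\arg\min_{W}R_S .$$
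The optimization and generalization gaps of an output $A(S)$ are
$$\mathcal E_{opt}=\mathbb E[R_S(A(S))-R_S(u^*)],\qquad \mathcal E_{gen}=\mathbb E[R_{\mathcal D}(A(S))-R_S(A(S))].$$
We bound $\mathcal E_{opt}$ for each fixed $S$; the result can then be averaged over $S$. For $p>0$, put $C_1=L/p+D_W$ and
$$K(w,u;S)=R_S(w)+\frac p2\|w-u\|^2,\qquad M(u;S)=\min_{w\in W}K(w,u;S).$$
The minimizer is denoted $w(u;S)$. By definition, $R_S(w(u;S))\le M(u;S)$.

**Algorithm 1 (Smoothed-SGDmax [14]).** Fix $u^0,w^0\in W$ independently of $S$, and stepsizes $0<\alpha_t\le 1/p$. For $t=0,\dots,T-1$:

1. Set $w_0=w^t$. For $s=1,\dots,N$, draw a fresh uniform index $i_s\in\{1,\dots,n\}$, let $g_s=\nabla h(w_{s-1};z_{i_s})$, and set
$$w_s=P_W\Big(w_{s-1}-\frac1{ps}\big(g_s+p(w_{s-1}-u^t)\big)\Big).$$
2. Set $w^{t+1}=w_N$ and $u^{t+1}=(1-\alpha_tp)u^t+\alpha_tp\,w_N$.

All iterates lie in $W$. We write $\sigma=\sum_{t<T}\alpha_t$, which equals $T\alpha$ for a constant stepsize. The hypotheses $\alpha_t\le1/\sqrt T$ and $T\ge4p^2$ of [14] imply $\alpha_t\le1/(2p)$, so they are covered.

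**Reading the original statements.** Steps are counted so that there are $T$ outer and $N$ inner updates. The inner stepsize is printed in [14] as $c_s^t\le1/(ps)$. We take equality, as in the SGD rate that [14] quotes, because both theorems are false for arbitrary smaller steps. We also use the outputs from the proofs in [14]: $w(u^t;S)$ for some $t\le T$ in the training bound, and $u^T$ in the generalization bound. Appendix C gives counterexamples that explain these conventions.

### 2.2 The Averaging Lemma

With $u=u^t$, the inner update can be rewritten as
$$w_s=P_W\Big(\frac{(s-1)w_{s-1}+(u-g_s/p)}{s}\Big).\tag{2.1}$$
Thus $w_s$ is a projected running average of the points $u-g_s/p$. The next lemma bounds such an average when the new terms have limited outward drift. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma 2.1 (Averaging).** *Let $r,B\ge0$. Suppose that bounded random vectors $d_0,\dots,d_N$ and $y_1,\dots,y_N$ satisfy, for $1\le s\le N$,*

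*(a) $s\|d_s\|\le\|(s-1)d_{s-1}+y_s\|$ and $\|y_s\|\le B$;*

*(b) $\mathbb E\langle d_{s-1},y_s\rangle\le r\max\{r,\|d_{s-1}\|_{L^2}\}$.*

*Then $\|d_N\|_{L^2}\le r+B/\sqrt N$.*

### 2.3 Training Loss and Generalization

The next two theorems are numbered to match their counterparts in [14].

**Theorem 2.2 (Training loss).** *Fix $S$ and let $\Delta_t=\mathbb E\,M(u^t;S)-R_S(u^*)$. For every $N\ge1$,*
$$\frac1\sigma\sum_{t<T}\alpha_t\Delta_t\le\frac{\|u^0-u^*\|^2}{2\sigma}+\frac{pC_1D_W}{\sqrt N}.\tag{2.2}$$
*In particular, if $N\ge T$ and all $\alpha_t\le1/\sqrt T$, then for some $t<T$ the output $w(u^t;S)$ satisfies*
$$\mathcal E_{opt}\le\Delta_t\le\frac{\|u^0-u^*\|^2+2pC_1D_W}{2\sigma}.\tag{2.3}$$

**Theorem 2.3 (Generalization).** *Run Algorithm 1 with the same random indices on samples $S,S'$ that differ in one entry. For every $N\ge1$,*
$$\mathbb E\|u^T_S-u^T_{S'}\|\le\Big(\frac{2L}n+\frac{2L+pD_W}{\sqrt N}\Big)\sigma.\tag{2.4}$$
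*In particular, if $N\ge n^2$, the output $u^T$ satisfies*
$$|\mathcal E_{gen}|\le\frac{L(4L+pD_W)}n\sum_{t<T}\alpha_t.\tag{2.5}$$

These imply Theorems 2.2 and 2.3 of [14]. A few more lines give both guarantees for a single output, with the original training constant $C_2$.

**Corollary 2.4 (Last iterate).** *Suppose that all $\alpha_t\le1/\sqrt T$, and take $w(u^T;S)$ as the output. If $N\ge T$, then*
$$\mathcal E_{opt}\le\frac{C_2}{\sigma},\qquad C_2=\tfrac12\|u^0-u^*\|^2+pC_1D_W+\tfrac12(L+pD_W)^2 .$$
*If $N\ge n^2$, then $|\mathcal E_{gen}|\le L(4L+pD_W)\sigma/n+2L^2/(pn)$.*

The term $2L^2/(pn)$ also appears for this output in [14, Eq. (A.15)].

## 3 Conclusion

Both main guarantees of Smoothed-SGDmax follow from the running-average form (2.1) of its inner loop. The Moreau envelope plays no role in the stability proof, and it enters the training proof only through its definition as a minimum.

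## A Proof of Theorems

### A.1 Proof of Lemma 2.1

Let $x_s=s\|d_s\|_{L^2}$ and $b_s=sr+B\sqrt s$, so that $x_0=b_0=0$. Suppose $x_{s-1}\le b_{s-1}$. Squaring (a), taking expectations and using (b) gives
$$\begin{aligned}
x_s^2&\le x_{s-1}^2+2r\max\{(s-1)r,\,x_{s-1}\}+B^2\\
&\le(b_{s-1}+r)^2+B^2\\
&=s^2r^2+2srB\sqrt{s-1}+sB^2\ \le\ b_s^2 .
\end{aligned}$$
By induction, $x_N\le b_N$. Divide by $N$. □

### A.2 Proof of Theorem 2.2

We drop $S$ from $K$ and $M$. Condition on the history before round $t$, write $u=u^t$, and fix $v\in W$. We apply Lemma 2.1 with
$$d_s=w_s-v,\qquad y_s=u-v-\frac{g_s}p,\qquad B=C_1,\qquad r^2=\frac2p\big(K(v,u)-M(u)\big).$$
Condition (a) follows from (2.1), because $P_W$ is nonexpansive and fixes $v$.

For (b), write $d=d_{s-1}$, and let $\bar g=\frac1n\sum_i\nabla h(w_{s-1};z_i)$ be the mean of $g_s$ given the past. For $0<\lambda\le1$, the point $v+\lambda d$ lies in $W$, and convexity gives
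$$R_S(v+\lambda d)-R_S(v)\le\lambda\big(R_S(w_{s-1})-R_S(v)\big)\le\lambda\langle\bar g,d\rangle .$$
Expanding the quadratic term of $K$, we obtain
$$M(u)\le K(v+\lambda d,u)\le K(v,u)-p\lambda\Big\langle d,\,u-v-\frac{\bar g}p\Big\rangle+\frac p2\lambda^2\|d\|^2 .$$
In expectation, this says $2\lambda\,\mathbb E\langle d,y_s\rangle\le r^2+\lambda^2\|d\|_{L^2}^2$. Condition (b) follows by taking $\lambda=r/\max\{r,\|d\|_{L^2}\}$ if $r>0$, and by letting $\lambda\downarrow0$ if $r=0$.

The lemma shows that $x=\|w_N-v\|_{L^2}$ satisfies
$$x\le r+C_1/\sqrt N.\tag{A.1}$$
Since $x\le D_W$, we have $x^2\le r^2+2x(x-r)\le r^2+2C_1D_W/\sqrt N$.

Now take $v=u^*$, for which $r^2=\|u-u^*\|^2-\frac2p\big(M(u)-R_S(u^*)\big)$. By convexity of the squared norm,
$$\begin{aligned}
\mathbb E\|u^{t+1}-u^*\|^2&\le(1-\alpha_tp)\|u-u^*\|^2+\alpha_tp\,x^2\\
&\le\|u-u^*\|^2-2\alpha_t\big(M(u)-R_S(u^*)\big)+\frac{2\alpha_tpC_1D_W}{\sqrt N}.
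\end{aligned}$$
Taking full expectations and summing over $t$ proves (2.2). Under the additional hypotheses, $\sigma\le\sqrt T\le\sqrt N$, so the smallest $\Delta_t$ satisfies (2.3). □

### A.3 Proof of Theorem 2.3

Let $S$ and $S'$ differ at index $j$, and mark the second run with primes. Condition on the history before round $t$, and let $u,u'$ be the two centers. We apply Lemma 2.1 with
$$d_s=w_s-w_s',\qquad y_s=u-u'-\frac{g_s-g_s'}p,\qquad B=D_W+\frac{2L}p,\qquad r=\|u-u'\|+\frac{2L}{pn}.$$
Again, (a) follows from (2.1) and the nonexpansiveness of $P_W$.

If $i_s\ne j$, then $g_s$ and $g_s'$ are subgradients of the same convex function, so $\langle d_{s-1},g_s-g_s'\rangle\ge0$. Hence, in all cases,
$$\langle d_{s-1},y_s\rangle\le\Big(\|u-u'\|+\frac{2L}p\mathbf 1\{i_s=j\}\Big)\|d_{s-1}\|.$$
The index $i_s$ is uniform and independent of $d_{s-1}$. The right side therefore has mean $r\,\mathbb E\|d_{s-1}\|\le r\|d_{s-1}\|_{L^2}$, which proves (b). The lemma gives
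$$\mathbb E\|w_N-w_N'\|\le\|u-u'\|+\frac{2L}{pn}+\frac{D_W+2L/p}{\sqrt N}.\tag{A.2}$$
Consequently,
$$\begin{aligned}
\mathbb E\|u_S^{t+1}-u_{S'}^{t+1}\|&\le(1-\alpha_tp)\|u-u'\|+\alpha_tp\,\mathbb E\|w_N-w_N'\|\\
&\le\|u-u'\|+\alpha_t\Big(\frac{2L}n+\frac{2L+pD_W}{\sqrt N}\Big).
\end{aligned}$$
Both runs start at $u^0$, so taking full expectations and summing proves (2.4).

The last step is the usual symmetrization [4, 5]. Let $S^{(j)}$ be $S$ with $z_j$ replaced by an independent copy. For any output $A$, the point $z_j$ is independent of $A(S^{(j)})$, so
$$|\mathcal E_{gen}|=\Big|\frac1n\sum_j\mathbb E\big[h(A(S^{(j)});z_j)-h(A(S);z_j)\big]\Big|\le\frac Ln\sum_j\mathbb E\|A(S^{(j)})-A(S)\|.\tag{A.3}$$
With (2.4) and $\sqrt N\ge n$, this gives (2.5). □

### A.4 Proof of Corollary 2.4

For $v=w(u;S)$, the radius in (A.1) is $r=0$. Thus
$$\|w_N-w(u;S)\|_{L^2}\le C_1/\sqrt N.\tag{A.4}$$
With $v=w(u^t;S)$, convexity of the squared norm gives
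$$M(u^{t+1})\le K(v,u^{t+1})\le M(u^t)+\tfrac12\alpha_tp^2\|w_N-v\|^2 .$$
Since $pC_1=L+pD_W$, it follows that $\Delta_T\le\Delta_t+\sigma(L+pD_W)^2/(2N)$ for every $t<T$. If $N\ge T$, then $\sigma/N\le1/\sigma$, and (2.3) yields $\mathcal E_{opt}\le\Delta_T\le C_2/\sigma$.

For fixed $u,u'\in W$, letting $N\to\infty$ in (A.2) and (A.4) shows that
$$\|w(u;S)-w(u';S')\|\le\|u-u'\|+\frac{2L}{pn}.$$
Apply this at $u_S^T,u_{S'}^T$, and use (2.4) and (A.3). □

## B Related Work

**Moreau Envelope Methods.** The algorithm and the two guarantees are due to [14]. The later paper [15] allows other inner solvers and weakly convex losses, which we do not treat. Its convex analysis still combines smoothness of the envelope, stability of the exact minimizer, and an inner error bound. Telescoping the squared distance to a solution, as in Appendix A.2, is standard for proximal methods [10] and is also used in [14].

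**Uniform Stability.** The framework comes from [4], and the coupling of two SGD runs from [5]. The closest precedent for Appendix A.3 is Lemma 3.1 of Bassily et al. [2]. It uses monotonicity of subgradients to obtain a quadratic recursion for two runs of nonsmooth SGD. We apply that idea to the rescaled difference $s(w_s-w_s')$ of runs with different centers. The distance between the centers enters (A.2) with coefficient exactly one, so errors only add across rounds. Related stability bounds for nonsmooth minimax problems appear in [6].

**Running Averages.** Lemma 2.1 is a mean-square variant of Blackwell's approachability argument [3], with a ball as the target set. Its case $r=0$ gives the classical rate (A.4) for strongly convex SGD [8]. The contribution here is that the same short induction with $r>0$ also does the work of the remaining ingredients in Table 1.

**Lookahead.** The outer update has the form of Lookahead [17]. The stability of that method has been studied for smooth losses in [18, 7].

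## C Further Discussion of the Statements

These examples explain the conventions in Sec. 2.1. They are not used in the proofs.

**The Output in the Training Bound.** Let $h(w;z)=|w|$, $W=[-1,1]$, $u^0=w^0=1$, $N=T$ and $\alpha=1/\sqrt T$. Fix $T>9$ and let $p\downarrow0$. For small $p$, the inner iterates alternate between $\pm1$. Moreover, $u^T\to1$ and $C_2/(T\alpha)\to3/\sqrt T<1$. So the training bound of [14] can fail for both $R_S(u^T)$ and $R_S(w^T)$.

**Smaller Inner Steps: Training Loss.** In the same example, take $p=2$, fix $T\ge16$, and let all inner stepsizes tend to zero. Then $u^t\to1$ and $w(u^t;S)\to1/2$ for every $t\le T$. The bound $C_2/\sqrt T$ is therefore violated when $T$ is large.

**Smaller Inner Steps: Generalization.** This example combines devices from [12, 2, 1, 11]. Let $n$ be an even square, $k=n^{3/2}$ and $m=n^3$, and let $\mathcal D$ be uniform on $\{1,\dots,m\}$. Write $w=(q,x)$, where $q\in\mathbb R^m$ and $x$ has a coordinate $x_{I,j}$ for each $n$-element set $I\subset\{1,\dots,m\}$ and each $1\le j\le k$. On the ball $W$ of radius $3$ about the origin, consider the convex $3$-Lipschitz loss
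$$h(w;z)=q_z+\max\Big\{0,\max_{I,j}x_{I,j}\Big\}+\Big(\sum_{I\not\ni z}\sum_jx_{I,j}^2\Big)^{1/2}.$$
With $I=\operatorname{supp}q$ and $\mathbf e$ denoting coordinate vectors, choose subgradients as follows.

- If $|I|<n$ and $x=0$, use $(\mathbf e_z,0)$.
- If $|I|=n$, $z\in I$, $x\le0$, $x$ vanishes outside block $I$, and some $x_{I,j}=0$, use $(\mathbf e_z,\mathbf e_{I,j})$ with the least such $j$.
- Otherwise, use any subgradient of norm at most $3$.

Take $T=1$, $\alpha_0=1$, $p=1/2$, $N=n^2$ and $u^0=w^0=0$. Use the inner stepsize $1/(ps)$ for $s\le k$ and $\eta$ afterwards.

First let $\eta=0$. By induction using (2.1), only the first two rules occur during the first $k$ steps, the projections are inactive, and $u^1=-\frac1k\sum_{s\le k}g_s$. The support of $q$ records the examples drawn so far. Once $n$ distinct examples have been drawn, each further step up to $k$ makes one more coordinate of block $S$ negative.

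At $u^1=(q,x)$, the first term of $h$ contributes at least $(1/n-1/m)\|q\|_1\ge0$ to $R_{\mathcal D}-R_S$. The second contributes nothing. The third vanishes for $z\in S$ and equals $\|x\|$ for $z\notin S$.

With probability at least $1-1/n-ne^{-\sqrt n/2}$, the examples in $S$ are distinct and are all drawn within $k/2$ steps. On that event, at least $k/2$ coordinates of $x$ equal $-1/k$. Hence
$$\mathcal E_{gen}\ge\frac{1-o(1)}{\sqrt{2k}}=\Omega(n^{-3/4}).$$
For large $n$, this exceeds the bound $L(4L+2pD_W)/n=54/n$ of [14]. A positive $\eta$ moves $u^1$ by at most $N\eta(L+pD_W)$, so the violation persists for sufficiently small $\eta>0$.
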